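\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\Re{\mathbb{R}}
\def\Pr{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\bm{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Formulations Beat Oracles for Covering Chance Constraints\\ over Arbitrary Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study chance-constrained linear programs with finitely many scenarios, in which a random supply must meet a nonnegative random demand. The deterministic constraints form an arbitrary polyhedron. The coefficients may have either sign, provided that the supply is nonnegative on this polyhedron. Let $k$ be the largest number of scenarios that may be violated, and let $R$ be the size of the formulation. For any attainable cost budget, we find in expected polynomial time a decision that respects the budget, the deterministic constraints and the risk level, and meets a $1/\rho$ fraction of demand, where $\rho=O((k\ln R)^{1/3}\ln k)$. If the polyhedron is a cone, this gives an $O(\rho)$-approximation of the optimal cost. Under two further mild conditions, it also gives a scenario-wise scaling of the Conditional Value-at-Risk approximation with that ratio. The exponent $1/3$ is optimal unless NP has randomized algorithms of running time $2^{n^\delta}$ for every $\delta>0$. The algorithm must use the formulation: with polynomially many calls to separation and optimization oracles, the optimal exponent is $1/2$, even for polytopes that have formulations of linear size.
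\end{abstract}

\section{Introduction}

A chance-constrained program (CCP) asks for a cheapest decision that satisfies uncertain requirements with a prescribed probability. We consider $N$ scenarios with probabilities $p_1,\dots,p_N>0$. In scenario $i$, a decision $\bm x\in\Re^n$ produces a supply $\bm A^i\bm x\in\Re^J$, which should meet a demand $\bm b^i$. For a risk level $\varepsilon\in(0,1)$, the problem is
\begin{equation}\label{ccp}
v^*=\min_{\bm x\in\X}\Big\{\bm c^\top\bm x\colon\sum_{i\in[N]}p_i\,\I[\bm A^i\bm x\ge\bm b^i]\ge1-\varepsilon\Big\}.
\end{equation}
The data are rational and $v^*$ is finite. Our one structural assumption is the following.

\begin{assumption}\label{ass}
The set $\X$ is a polyhedron given by $m$ linear inequalities. For every $i\in[N]$, we have $\bm b^i\ge\bm0$, and $\bm A^i\bm x\ge\bm0$ for all $\bm x\in\X$.
\end{assumption}

There is no sign condition on the entries of $\bm A^i$ or on the inequalities that define $\X$. Besides covering programs over $\Re^n_+$, the model includes two standard classes. The first consists of linear programs with a constraint $\Pr\{\bm T\bm x\ge\tilde{\bm\xi}\}\ge1-\varepsilon$, where $\tilde{\bm\xi}\ge\bm0$ and $\bm T$ is any fixed matrix \cite{LAN}; the valid inequalities $\bm T\bm x\ge\bm0$ can be added to $\X$. The second consists of Value-at-Risk constraints on the gross return of a long-only portfolio under arbitrary linear restrictions.

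Our bounds involve the two parameters
\[
k:=\max\Big\{|I|\colon I\subseteq[N],\ \sum_{i\in I}p_i\le\varepsilon\Big\},\qquad R:=2n+m+N(J+2)+3.
\]
For equiprobable scenarios, $k=\lfloor N\varepsilon\rfloor$. We assume $k\ge2$, since otherwise $N+1$ linear programs solve \eqref{ccp}. Given a budget $v$ and a factor $\rho\ge1$, we call $\bm x$ a \emph{$\rho$-solution} if
\[
\bm x\in\X,\qquad\bm c^\top\bm x\le v,\qquad\sum_{i\in[N]}p_i\,\I[\bm A^i\bm x\ge\bm b^i/\rho]\ge1-\varepsilon.
\]
The risk level is not relaxed. If $\X$ is a cone, then $\rho\bm x$ is feasible for \eqref{ccp} and costs at most $\rho v$.

\subsection{Motivation}

The Conditional Value-at-Risk (CVaR) approximation \cite{NS} is the standard convex restriction of a CCP. Jiang and Chen \cite{JC} multiply the constraint of each scenario by its own factor before applying it. They show that, under mild conditions, the best factors recover $v^*$. They also show that optimizing the factors is NP-hard, and they propose heuristics. It remains to determine how much of the gap can be closed in polynomial time, by scaling or by any other method.

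We answer this question for \eqref{ccp}, up to lower-order factors. The answer depends on how the polyhedron is presented.
\begin{enumerate}[label=(\roman*)]
\item Given the inequalities and a budget $v\ge v^*$, a $\rho$-solution with $\rho=O((k\ln R)^{1/3}\ln k)$ can be found in expected polynomial time (Theorem~\ref{thm:main}).
\item With polynomially many calls to separation and optimization oracles, the best factor is $\sqrt k$ up to logarithms (Theorem~\ref{thm:oracle}). This holds unconditionally.
\item Given the inequalities, no polynomial-time algorithm has factor $k^{1/3-\gamma}$ for a fixed $\gamma>0$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$ (Theorem~\ref{thm:hard}). This holds even when $\X$ is a cone and $J=1$.
\end{enumerate}
Statement (i) is the main result. Statement (ii) holds because an oracle can hide a good vertex of a polytope. We show that a linear formulation, whatever auxiliary variables it uses, cannot hide it equally well.

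\subsection{Literature Review}

Problem \eqref{ccp} is NP-hard even when only the right-hand side is random \cite{LAN}. For covering programs with equiprobable scenarios, the relax-and-scale method of Ahmed and Xie \cite{AX} has ratio $\lfloor N\varepsilon\rfloor+1$. Jiang and Xie \cite{JX} prove the same ratio for ALSO-X and show that it is tight for that method. Constant ratios are possible if the risk level may grow by a constant factor \cite{XA}, and we use that argument as a first step. We know of no published guarantee for general $\X$ that is sublinear in $k$ and keeps the risk level.

Smaller exponents are known for combinatorial problems with monotone structure. If $\X=\Re^n_+$, the costs are one, each $\bm A^i$ is the identity and the demands are binary, then \eqref{ccp} is the Minimum $k$-Union problem. Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM} approximate it within $O(N^{1/4+\gamma})$. The closest algorithms to ours are those of Chlamt\'a\v c, Makarychev and Vakilian \cite{CMV}, who obtain cube-root ratios for Red-Blue Set Cover and for monotone circuits of depth four. For Red-Blue Set Cover, they guess one element of an optimal solution and round a linear program on its neighborhood. Our conditioning on one variable plays the same role. Their rounding relies on the fact that buying more elements never destroys feasibility, which has no analogue in a general polyhedron. In the oracle setting, Svitkina and Fleischer \cite{SF} prove square-root bounds for submodular minimization with a cardinality lower bound. Theorem~\ref{thm:oracle} adapts their hidden random set.

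The relaxation that we round is a first-level product relaxation in the sense of Sherali and Adams \cite{SA} and Lov\'asz and Schrijver \cite{LS}. Related extended formulations for CCPs appear in \cite{ALSX}. Randomized rounding of lifted relaxations is used in \cite{NRT} for intersections of concentric ellipsoids and in \cite{EFG} for packing polytopes. Our polyhedra are neither symmetric nor of packing type. The hardness proof draws on error reduction with few random bits, as in \cite{Zuc}, and on rounding of local distributions by conditioning, as in \cite{BRS}. Its complexity assumption is the one used by Khot \cite{Khot}.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:cov} restates the problem geometrically and connects it to scaling. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists open questions.

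\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $p(I)=\sum_{i\in I}p_i$. The indicator vector of $I$ is $\one_I$, and $\one$ is the all-ones vector. We use Hoeffding's inequality and two other standard bounds \cite{BLM}. If $B$ is a sum of independent Bernoulli variables, then
\begin{equation}\label{chernoff}
\Pr\{B\ge t\}\le2^{-t}\qquad\text{for }t\ge6\,\E B.
\end{equation}
If $W_i\ge-1$ are independent with mean zero and total variance at most $V$, then
\begin{equation}\label{bernstein}
\Pr\Big\{\sum_iW_i\le-t\Big\}\le\exp\Big(-\frac{t^2}{2V+2t/3}\Big)\qquad\text{for }t>0.
\end{equation}
Inequality \eqref{bernstein} needs no upper bound on the $W_i$.

\section{Coverage Sets and Scenario-Wise Scaling}\label{sec:cov}

For a budget $v$, define the \emph{coverage set}
\begin{equation}\label{Z}
\Z:=\big\{\bm z\in[0,1]^N\colon\text{some }\bm x\in\X\text{ has }\bm c^\top\bm x\le v\text{ and }\bm A^i\bm x\ge z_i\bm b^i,\ i\in[N]\big\}.
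\end{equation}
It is a polytope, and it is down-closed: $\bm0\le\bm z'\le\bm z\in\Z$ implies $\bm z'\in\Z$. If $v\ge v^*$, then Assumption~\ref{ass} gives $\one_{I^*}\in\Z$, where $I^*$ is the set of scenarios satisfied by an optimal solution. Conversely, suppose $\rho^{-1}\one_I\in\Z$ and $p(I)\ge1-\varepsilon$. Then any $\bm x$ that witnesses this in \eqref{Z} is a $\rho$-solution, and a linear program finds one. Our task is therefore to find such a set $I$ with $\rho$ small.

To state the connection with scaling, let $g_i(\bm x):=\max_{j\in[J]}(\bm b^i-\bm A^i\bm x)_j$. For $\bm\alpha\ge\one$, the scaled CVaR approximation of \cite{JC} is the linear program
\begin{equation}\label{cvar}
v^{\CVaR}(\bm\alpha)=\min_{\bm x\in\X,\,\beta\le0,\,\bm s\ge\bm0}\Big\{\bm c^\top\bm x\colon\varepsilon\beta+\sum_{i\in[N]}p_is_i\le0,\ \ s_i+\beta\ge\alpha_ig_i(\bm x),\ i\in[N]\Big\}.
\end{equation}
Every $\bm x$ that is feasible for \eqref{cvar} is feasible for \eqref{ccp} \cite[Section~2]{JC}. The following converse is a variant of the construction in \cite[Theorem~1]{JC}.

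\begin{proposition}\label{prop:scale}
Suppose that $\X$ is a cone, all demands are positive, and no set of scenarios has probability exactly $\varepsilon$. From a feasible solution $\hat{\bm x}$ of \eqref{ccp} and a rational $\lambda>1$, one can compute in polynomial time an $\bm\alpha\ge\one$ with $v^{\CVaR}(\bm\alpha)\le\lambda\,\bm c^\top\hat{\bm x}$.
\end{proposition}

\begin{proof}
Let $I$ be the set of scenarios that $\hat{\bm x}$ satisfies, and let $\tau=1-p(I)<\varepsilon$. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest demand entries. We have $g_i(\lambda\hat{\bm x})\le-(\lambda-1)b_{\min}$ for $i\in I$, and $g_i(\lambda\hat{\bm x})\le b_{\max}$ for all $i$. Put
\[
\bar\alpha=\max\Big\{1,\frac{\tau b_{\max}}{(\varepsilon-\tau)(\lambda-1)b_{\min}}\Big\},\qquad\beta=-\bar\alpha(\lambda-1)b_{\min}.
\]
Take $(\alpha_i,s_i)=(\bar\alpha,0)$ for $i\in I$, and $(\alpha_i,s_i)=(1,b_{\max}-\beta)$ otherwise. The scenario constraints of \eqref{cvar} hold at $\lambda\hat{\bm x}$, and $\varepsilon\beta+\sum_ip_is_i=\tau b_{\max}+(\varepsilon-\tau)\beta\le0$.
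\end{proof}

Under these conditions $\inf_{\bm\alpha}v^{\CVaR}(\bm\alpha)=v^*$, and approximating the best scaling is equivalent to approximating \eqref{ccp}.

\section{Solution Approaches}\label{sec:alg}

We first reduce the problem to a step that covers part of the missing probability at a proportional price. We then implement this step with an optimization oracle, and more efficiently with the formulation.

\subsection{A Greedy Reduction}

Let $M:=2k+1$. A \emph{covering step of factor $\rho$} receives a set $U\subseteq[N]$ and a number $\mu>0$ such that
\[
|U|\le M,\qquad p_i<\mu\ \text{ and }\ \one_{\{i\}}\in\Z\quad\text{for all }i\in U.
\]
It either reports correctly that no $I\subseteq U$ has $\one_I\in\Z$ and $p(I)\ge\mu$, or it returns $T\subseteq U$ and $s\in(0,1]$ with
\begin{equation}\label{step}
s\one_T\in\Z,\qquad s\cdot\min\{p(T),\mu\}\ge\mu/\rho.
\end{equation}

\begin{algorithm}[ht]
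\caption{Greedy Covering}\label{alg:greedy}
\begin{algorithmic}[1]
\State Let $D=\{i\colon\one_{\{i\}}\notin\Z\}$ and $\varepsilon'=\varepsilon-p(D)$
\State Find $\bm z\in\Z$ with $\sum_{i\notin D}p_i(1-z_i)\le\varepsilon'$; if there is none, report $v<v^*$ and stop
\State Let $U=\{i\notin D\colon z_i<1/2\}$, and record the pair $([N]\setminus(D\cup U),\,1/2)$
\While{$\mu:=p(U)-\varepsilon'>0$}
\State If some $i\in U$ has $p_i\ge\mu$, let $(T,s)=(\{i\},1)$
\State Otherwise get $(T,s)$ from a covering step; if it returns no pair, report $v<v^*$ and stop
\State Record $(T,s)$ and let $U\gets U\setminus T$
\EndWhile
\State \textbf{Output:} the union $I$ of the recorded sets, and the sum $\Theta$ of the recorded values $1/s$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Algorithm~\ref{alg:greedy} makes at most $M$ covering steps. If they have factor $\rho$, it either reports correctly that $v<v^*$, or it returns $I$ and $\Theta$ with
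\[
p(I)\ge1-\varepsilon,\qquad\Theta^{-1}\one_I\in\Z,\qquad\Theta\le3+\rho(1+\ln M).
\]
\end{proposition}

\begin{proof}
Suppose $v\ge v^*$. Then $I^*$ is disjoint from $D$, and the scenarios outside $D\cup I^*$ have probability at most $\varepsilon'$. Hence $\one_{I^*}$ is feasible in Step~2, and $p(I^*\cap U)\ge p(U)-\varepsilon'=\mu$ in every iteration. Any report that $v<v^*$ is therefore correct.

After Step~3 we have $p(U)\le2\varepsilon'\le2\varepsilon$. Any $k+1$ scenarios have probability greater than $\varepsilon$, so $|U|\le M$. Each iteration removes a scenario from $U$. At termination, the scenarios outside $I$ have probability $p(D)+p(U)\le\varepsilon$. The recorded sets are disjoint. Thus $\Theta^{-1}\one_I$ is the convex combination of the recorded points $s\one_T\in\Z$ with weights $1/(\Theta s)$.

Let $\mu_1>\dots>\mu_l$ be the values of $\mu$ at the covering steps, and let $s_1,\dots,s_l$ be the returned numbers. We have $\mu_1\le\varepsilon'$. At the last covering step, $\mu_l>\max_{i\in U}p_i\ge p(U)/M>\varepsilon'/M$. By \eqref{step},
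\[
\frac1{s_t}\le\rho\,\frac{\mu_t-\mu_{t+1}}{\mu_t}\le\rho\ln\frac{\mu_t}{\mu_{t+1}}\quad(t<l),\qquad\frac1{s_l}\le\rho.
\]
These terms sum to at most $\rho(1+\ln M)$. Step~3 contributes $2$ to $\Theta$. A pair from Step~5 contributes $1$ and ends the loop.
\end{proof}

\begin{lemma}\label{lem:sqrt}
A covering step of factor $4\sqrt M$ needs at most one linear optimization over $\Z$.
\end{lemma}

\begin{proof}
If some $i\in U$ has $p_i\ge\mu/\sqrt M$, return $(\{i\},1)$. Otherwise $p(U)\le\mu\sqrt M$. Maximize $\sum_{i\in U}p_iz_i$ over $\Z$. If the maximum is less than $\mu$, no suitable $I$ exists. Otherwise take $s=1/(2\sqrt M)$ and $T=\{i\in U\colon z_i\ge s\}$. Then $p(T)\ge\mu-s\,p(U)\ge\mu/2$.
\end{proof}

\subsection{Rounding a Product Relaxation}

Fix an input $(U,\mu)$ of a covering step. Add the constraints
\begin{equation}\label{mass}
\mu\le\sum_{i\in U}p_iz_i\le2\mu
\end{equation}
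to the system in \eqref{Z}. Split the free variables and introduce slack variables. The result is a polyhedron
\[
\cP=\{\bm y\in\Re^R_+\colon\bm F\bm y=\bm f\}
\]
whose first $N$ coordinates are $\bm z$. We use the linear system
\begin{equation}\label{lift}
\bm y\in\cP,\qquad\bm Y=\bm Y^\top\in\Re^{R\times R}_+,\qquad\bm F\bm Y=\bm f\bm y^\top,\qquad Y_{ii}=y_i\quad(i\in U).
\end{equation}
For each $j$ with $y_j>0$, let $\bm y^j$ be the $j$th column of $\bm Y$ divided by $y_j$. Then $\bm y^j\in\cP$. It can be read as the point $\bm y$ conditioned on variable $j$.

The algorithm rests on a dichotomy. If conditioning on some variable raises many scenario coordinates, that conditional point already gives a covering step. If not, the symmetry of $\bm Y$ shows that conditioning on a typical scenario has little effect on any given variable. We can then superimpose many such conditionings and stay in $\cP$. Set
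\[
L:=\lceil\log_2(4R)\rceil,\qquad\rho:=64\big\lceil(ML)^{1/3}\big\rceil.
\]

\begin{algorithm}[ht]
\caption{A Covering Step That Uses the Formulation}\label{alg:lift}
\begin{algorithmic}[1]
\State Solve \eqref{lift}; if it is infeasible, report that no suitable $I$ exists and stop
\State For each $\bm u\in\{\bm y\}\cup\{\bm y^j\colon y_j>0\}$ and each positive $s\in\{u_i\colon i\in U\}$, let $T=\{i\in U\colon u_i\ge s\}$, and return $(T,s)$ if $s\min\{p(T),\mu\}\ge\mu/\rho$
\State Let $H=\{i\in U\colon p_iy_i\ge\mu/(2M),\ y_i<1/2\}$
\State Draw independent Bernoulli variables $B_i$ with means $y_i$, $i\in H$, and let
\[
T=\{i\in H\colon B_i=1\},\qquad\hat{\bm y}=\bm y+\frac1\rho\sum_{i\in H}(B_i-y_i)(\bm y^i-\bm y)
\]
\State If $\hat{\bm y}\ge\bm0$, $p(T)\ge\mu/8$, and $\hat y_i\ge1/(4\rho)$ on $T$, return $(T,1/(4\rho))$; otherwise go to Step~4
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lift}
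If $L\le\sqrt M$, then Algorithm~\ref{alg:lift} is a covering step of factor $32\rho$. Each execution of Step~5 succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Suppose that a suitable $I$ exists, and take it inclusion-minimal. Since $p_i<\mu$ on $U$, we have $p(I)<2\mu$. Thus $\one_I$ extends to a point $\bm y^*\in\cP$, and $(\bm y^*,\bm y^*\bm y^{*\top})$ solves \eqref{lift}. This justifies Step~1. A pair returned in Step~2 satisfies \eqref{step}, because $\bm u\in\cP$ and $\Z$ is down-closed. In Step~4 we always have $\bm F\hat{\bm y}=\bm f$. So a pair returned in Step~5 comes from a point $\hat{\bm y}\in\cP$, and it satisfies \eqref{step} with factor $32\rho$. It remains to bound the probability of success when Step~2 returns nothing.

\emph{The conditional points are flat.} Let $\bm u$ be a point examined in Step~2, and put $G(s)=p(\{i\in U\colon u_i\ge s\})$. The test fails for every $s\in(0,1]$, since raising $s$ to the next coordinate of $\bm u$ leaves $T$ unchanged. For $s\ge1/\rho$ we have $\mu/(\rho s)\le\mu$, and therefore
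\begin{equation}\label{tail}
G(s)<\frac{\mu}{\rho s}\qquad\text{for }s\in[1/\rho,1].
\end{equation}
By \eqref{mass}, $\int_0^1G(s)\,ds\le2\mu$. Splitting the next integral at $1/\rho$ gives
\begin{equation}\label{flat}
\sum_{i\in U}p_iu_i^2=\int_0^12sG(s)\,ds\le\frac2\rho\cdot2\mu+\frac{2\mu}\rho=\frac{6\mu}\rho.
\end{equation}

\emph{The set $T$ is large.} By \eqref{mass}, and by \eqref{tail} with $\bm u=\bm y$ and $s=1/2$,
\[
\E\,p(T)=\sum_{i\in H}p_iy_i\ge\mu-\frac\mu2-\frac{2\mu}\rho\ge\frac\mu4.
\]
For $i\in H$ we have $y^i_i=1$, so \eqref{tail} with $\bm u=\bm y^i$ and $s=1$ gives $p_i<\mu/\rho$. Hence the variance of $p(T)$ is at most $(\mu/\rho)\,\E\,p(T)$. Chebyshev's inequality gives $\Pr\{p(T)<\mu/8\}\le16/\rho\le1/4$.

\emph{The point $\hat{\bm y}$ is nonnegative.} Fix $j\in[R]$, and suppose first that $y_j=0$. For each $i\in H$, the system $\bm F\bm y=\bm f$ contains an equation $y_i+y_{i'}=1$, where $i'$ is the slack of $z_i\le1$. By \eqref{lift}, $Y_{ij}+Y_{i'j}=y_j=0$. Thus $y^i_j=Y_{ij}/y_i=0$, and $\hat y_j=0$.

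Suppose now that $y_j>0$. Symmetry gives $y_i\,y^i_j=Y_{ij}=y_j\,y^j_i$, and so
\begin{equation}\label{key}
\hat y_j=y_j\Big(1+\frac1\rho\sum_{i\in H}W_{ij}\Big),\qquad W_{ij}:=(B_i-y_i)\,\frac{y^j_i-y_i}{y_i}.
\end{equation}
For fixed $j$, the variables $W_{ij}$ are independent and have mean zero. If $B_i=1$, then $W_{ij}\ge-(1-y_i)$. If $B_i=0$, then $W_{ij}=y_i-y^j_i$. In both cases $W_{ij}\ge-1$. On $H$ we have $1/y_i\le2Mp_i/\mu$, so \eqref{flat} yields
\[
\sum_{i\in H}\E W_{ij}^2\le\sum_{i\in H}\frac{(y^j_i-y_i)^2}{y_i}\le\frac{2M}\mu\sum_{i\in U}p_i\big((y^j_i)^2+y_i^2\big)\le\frac{24M}\rho.
\]
Apply \eqref{bernstein}, leaving out the term $i=j$ if it is present:
\[
\Pr\Big\{\sum_{i\in H\setminus\{j\}}W_{ij}\le-\frac\rho2\Big\}\le\exp\Big(-\frac{\rho^2/4}{48M/\rho+\rho/3}\Big)\le\exp\Big(-\min\Big\{\frac{\rho^3}{384M},\frac{3\rho}8\Big\}\Big)\le e^{-L}.
\]
The last inequality uses $L\le(ML)^{1/3}$, which follows from $L\le\sqrt M$. Since $Re^{-L}\le1/4$, with probability at least $3/4$ all these sums exceed $-\rho/2$. In that event \eqref{key} gives $\hat{\bm y}\ge\bm0$, because the omitted term is at least $-1$.

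\emph{The scenarios in $T$ are covered.} In the same event, every $j\in T$ satisfies
\[
\hat y_j\ge\frac{y_jW_{jj}}\rho=\frac{(1-y_j)^2}\rho\ge\frac1{4\rho}.
\]
The three conditions of Step~5 therefore hold together with probability at least $1/2$.
\end{proof}

\begin{theorem}[Explicit polyhedra]\label{thm:main}
Under Assumption~\ref{ass}, there are randomized algorithms that never err, run in expected polynomial time, and do the following.
\begin{enumerate}[label=(\alph*)]
\item Given $v$, either report that $v<v^*$ or return an $O((k\ln R)^{1/3}\ln k)$-solution.
\item If $\X$ is a cone, return a feasible solution of \eqref{ccp} of cost at most $O((k\ln R)^{1/3}\ln k)\,v^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $L\le\sqrt M$, use Lemma~\ref{lem:lift}. Otherwise $\sqrt M\le(ML)^{1/3}$, and we use Lemma~\ref{lem:sqrt}. In both cases the covering step has factor $O((k\ln R)^{1/3})$. Proposition~\ref{prop:greedy} gives (a).

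Let $\X$ be a cone. By Assumption~\ref{ass}, adding a point of $\X$ to a decision keeps all its satisfied scenarios satisfied. Since $v^*$ is finite, it follows that $\bm c^\top\bm x\ge0$ on $\X$. Let $v_i=\min\{\bm c^\top\bm x\colon\bm x\in\X,\ \bm A^i\bm x\ge\bm b^i\}$, and let $\underline v$ be the least number with $p(\{i\colon v_i\le\underline v\})\ge1-\varepsilon$. Then $\underline v\le v^*$. The sum of minimizers for the scenarios with $v_i\le\underline v$ is feasible, so $v^*\le N\underline v$. If $\underline v=0$, this sum is optimal. Otherwise run (a) with $v=\underline v,2\underline v,4\underline v,\dots$. The first success has $v\le2v^*$. Multiplying the returned point by $\Theta$ gives (b).
\end{proof}

Three points about Theorem~\ref{thm:main} deserve comment.
\begin{enumerate}[label=(\roman*)]
\item The point $\hat{\bm y}$ is an affine combination with negative weights on the unselected points $\bm y^i$. An average of the selected points would guarantee coverage only $1/|T|$. The negative weights allow coverage of order $1/\rho$, however large $T$ is.
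\item The exponent comes from \eqref{key}. Failure of Step~2 bounds the variance by $O(M/\rho)$, and feasibility requires a variance of $O(\rho^2/L)$. These bounds meet at $\rho^3\approx ML$.
\item Auxiliary variables, such as flows or recourse decisions, may be part of $\bm x$. They affect the factor only through $(\ln R)^{1/3}$.
\end{enumerate}

\section{Limits of Approximation}\label{sec:lower}

\subsection{Oracle Access}

In this subsection an algorithm knows $\bm p$ and $\varepsilon$, but sees $\Z$ only through a separation oracle and a linear optimization oracle. It is promised that $v\ge v^*$. It has factor $\rho$ if, with probability at least $1/2$, it returns $I$ with $p(I)\ge1-\varepsilon$ and $\rho^{-1}\one_I\in\Z$.

\begin{theorem}[Oracle case]\label{thm:oracle}
A factor $O(\sqrt k\ln k)$ is achievable with $O(N)$ oracle calls. Conversely, for infinitely many $k$ there is a family of instances with $N,R=O(k)$ on which every randomized algorithm that makes at most $Q$ calls has factor $\Omega(\sqrt k/\ln(k+Q))$.
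\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:greedy} and Lemma~\ref{lem:sqrt}.

For the lower bound, let $q\ge12$ be an integer. Take $N=q^2$ equiprobable scenarios and $\varepsilon=1-1/q$, so that $k=q^2-q$. Put $a=12/q$ and $h=\lceil\log_2(4N(Q+1))\rceil$. For $S\subseteq[N]$, define
\[
\Z_0=\Big\{\bm z\in[0,1]^N\colon\sum_i(z_i-a)_+\le h\Big\},\qquad\Z_S=\operatorname{conv}\big(\Z_0\cup\{\bm z\colon\bm0\le\bm z\le\one_S\}\big).
\]
The polytope $\Z_S$ is down-closed, and its disjunctive formulation \cite{Bal} has $O(N)$ variables and inequalities. Let $\X$ be that formulation, let the cost and the budget be zero, and let scenario $i$ require $z_i\ge1$. The coverage set is then $\Z_S$. Put each $i$ in $S$ independently with probability $2/q$. By Chebyshev's inequality, $|S|\ge q$ with probability at least $5/6$, and in that case the promise holds.

We claim that a fixed $\bm w\in\Re^N$ has the same maximum over $\Z_S$ and $\Z_0$, except with probability $N2^{-h}$. Order the coordinates so that $w_1\ge\dots\ge w_N$. For $t>h$ we have $h+a(t-h)\ge\max\{h,at\}$. By \eqref{chernoff}, except with probability $N2^{-h}$, we have $|S\cap[t]|\le h+a(t-h)$ for all such $t$. Summation by parts then gives
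\[
\sum_{i\in S}(w_i)_+\le\sum_{i\le h}(w_i)_++a\sum_{i>h}(w_i)_+\le\max_{\bm z\in\Z_0}\bm w^\top\bm z,
\]
which proves the claim.

Fix oracles for $\Z_0$. Let the oracles for $\Z_S$ give the same answers whenever those answers are valid. Fix the random bits of the algorithm and run it on $\Z_0$ for at most $Q$ calls. Collect the objective vectors and the normals of the returned separating hyperplanes. If its output $\rho^{-1}\one_I$ lies outside $\Z_0$, also collect a normal that separates it from $\Z_0$. With probability at least $3/4$, the claim holds for all collected vectors. The run on $\Z_S$ is then identical, and its output lies in $\Z_S$ only if it lies in $\Z_0$.

If $|I|\ge q$ and $\rho^{-1}\one_I\in\Z_0$, then $\rho\ge q/(12+h)$. For any smaller $\rho$, the success probability conditional on $|S|\ge q$ is thus at most $(1/4)/(5/6)<1/2$.
\end{proof}

Adding $O(k)$ scenarios with zero demand turns the risk level in this construction into any prescribed constant.

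\subsection{Explicit Formulations}

We reduce from the following form of the PCP theorem.

\begin{lemma}[Feige \cite{Fei}]\label{lem:pcp}
Consider CNF formulas in which every clause has exactly three variables and every variable occurs in exactly five clauses. For some constant $\theta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\theta$ fraction of the clauses.
\end{lemma}

We call formulas of the second kind \emph{far from satisfiable}. Fix integers $r\ge3$ and $C\ge1$. Let $\varphi$ have $\nu$ variables, where $\nu$ is large in terms of $r$ and $C$. Put $d=\lceil\nu^{1/r}\rceil$ and $q=\nu^C$. Add unused variables so that the variables are indexed by the grid $[d]^r$, where $d^r\le2\nu$. A \emph{line} in direction $j$ consists of the $d$ grid points obtained by fixing all coordinates except the $j$th.

\paragraph{The cone.} We use a variable $x_{S,\omega}\ge0$ for every $S\subseteq[d]^r$ with $|S|\le2d^2$ and every $\omega\in\{0,1\}^S$. The cone $\X$ is defined by two families of equations. First, $x_{S,\omega}=0$ if $\omega$ falsifies a clause contained in $S$. Second, for $S\subseteq S'$, the variable $x_{S,\omega}$ equals the sum of $x_{S',\omega'}$ over the extensions $\omega'$ of $\omega$. The cost is the variable $x_\emptyset$ of the empty assignment.

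A point of $\X$ with $x_\emptyset=1$ is a consistent family of local distributions of an assignment $w$. It gives a probability $\Pr_x$ to each event that depends on at most $2d^2$ variables. The usual rules of probability apply to any collection of events that together depend on at most $2d^2$ variables. There need not be a joint distribution of all the variables.

\paragraph{Two random objects.} Let $\delta_r=\theta/10$. For $j=r,\dots,1$, let
\[
\kappa_j=\Big\lceil\frac4{\delta_j}\ln\frac{4q^3}{\delta_j}\Big\rceil,\qquad\delta_{j-1}=\frac{\delta_j}{4\kappa_j}.
\]
Put $\eta=\delta_0/(8r)$ and $t=\lceil\eta^{-2}\ln(4q)\rceil$. Since $r$ and $C$ are fixed, the numbers $\kappa_j$, $1/\eta$ and $t$ are all $(\ln\nu)^{O(1)}$.

Choose tuples $\Gamma_1,\dots,\Gamma_q\in[d]^t$ and a function $\psi\colon\{0,1\}^{d^2}\times[q]\to[q]$ independently and uniformly at random. An index $a\in[q]$ \emph{underestimates} a set $V\subseteq[d]$ if the fraction of entries of $\Gamma_a$ that lie in $V$ is less than $|V|/d-\eta$. A word $\omega$ is \emph{heavy} for a set $B\subseteq[q]^2$ if
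\[
\big|\{\tau\in[q]\colon(\tau,\psi(\omega,\tau))\in B\}\big|\ge\nu\,(1+|B|/q).
\]

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, every $V\subseteq[d]$ is underestimated by at most $d$ indices, and every $B\subseteq[q]^2$ has at most $q^2$ heavy words.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a given index underestimates a given $V$ with probability at most $e^{-2\eta^2t}\le1/(4q)$. The first assertion therefore fails with probability at most $2^dq^d(4q)^{-d}=2^{-d}$.

For fixed $B$ and $\omega$, the count in the definition of a heavy word has mean $|B|/q$. By \eqref{chernoff}, each word is heavy with probability at most $2^{-\nu}$, independently of the others. The second assertion fails with probability at most $2^{q^2}(2^{d^2-\nu})^{q^2}$. This is $o(1)$ because $d^2=o(\nu)$.
\end{proof}

For $a\in[q]$, let $Q_a$ be the union of all lines whose $r-1$ fixed coordinates are entries of $\Gamma_a$. Then $|Q_a|\le rt^{r-1}d\le d^2$. A satisfying assignment takes a single value on each of the $q$ sets $Q_a$. The next lemma shows that, if $\varphi$ is far from satisfiable, even long lists of values capture a total probability of at most $\nu^2$.

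\begin{lemma}\label{lem:lists}
Suppose that $\varphi$ is far from satisfiable and that the conclusions of Lemma~\ref{lem:random} hold. Let $x\in\X$ have $x_\emptyset=1$. For any lists $\cL_a\subseteq\{0,1\}^{Q_a}$ with $|\cL_a|\le q^2$,
\[
\Lambda:=\sum_{a\in[q]}\Pr_x\{w|_{Q_a}\in\cL_a\}\le\nu^2.
\]
\end{lemma}

\begin{proof}
Suppose $\Lambda>\nu^2$, and let $E_a$ be the event $w|_{Q_a}\in\cL_a$. For an event $E$ that depends on at most $d^2$ variables, define
\[
\Pr'(E)=\frac1\Lambda\sum_{a\in[q]}\Pr_x(E_a\cap E).
\]
These local distributions are again consistent, and each satisfies the clauses in its domain. For a line $\ell$, let $\cL_\ell$ consist of the restrictions to $\ell$ of the words in all lists $\cL_a$ with $\ell\subseteq Q_a$. Then $|\cL_\ell|\le q^3$. Call $\ell$ \emph{unlisted} if $w|_\ell\notin\cL_\ell$.

\emph{Step 1: under $\Pr'$, few lines are unlisted.} Fix a direction, and index its lines by $[d]^{r-1}$. For $0\le s\le r-1$, let
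\[
H_s=\frac1\Lambda\sum_{a\in[q]}\E_\ell\,\Pr_x\big(E_a\cap\{\ell\text{ is unlisted}\}\big).
\]
Here the indices of $\ell$ are independent. The first $s$ are uniformly chosen entries of $\Gamma_a$, and the rest are uniform in $[d]$. By the definitions of $Q_a$ and $\cL_\ell$, we have $H_{r-1}=0$.

Let $s\ge1$, and fix all indices except the $s$th. This determines a plane $\Pi$, and there are $d^{r-2}$ such planes. Let $V_\Pi\subseteq[d]$ be the set of values of the $s$th index that give an unlisted line. It depends only on the $d^2$ variables of $\Pi$. In the local distribution on $\Pi$, Lemma~\ref{lem:random} gives
\[
\sum_{a\in[q]}\Pr_x\{a\text{ underestimates }V_\Pi\}\le d.
\]
Now work in the local distribution on $Q_a\cup\Pi$. Replacing a uniform $s$th index by an entry of $\Gamma_a$ lowers the fraction of unlisted lines by at most $\eta$, unless $a$ underestimates $V_\Pi$. Multiply by the indicator of $E_a$, average over $\Pi$, and sum over $a$. Bounding the average of the exceptional terms by their sum over all planes, we obtain
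\[
H_{s-1}-H_s\le\eta+\frac1\Lambda\sum_\Pi\sum_{a\in[q]}\Pr_x\{a\text{ underestimates }V_\Pi\}\le\eta+\frac{d^{r-1}}\Lambda\le2\eta.
\]
Consequently, a uniformly random line $\ell$ in any fixed direction satisfies
\begin{equation}\label{listed}
\E_\ell\,\Pr'\{\ell\text{ is unlisted}\}=H_0\le2r\eta=\delta_0/4.
\end{equation}

\emph{Step 2: a small subgrid determines most variables.} For $j\in[r]$, choose $K_j\in[d]^{\kappa_j}$ independently and uniformly. For a line $\ell$ in direction $j$, define a decoder that receives one bit for each entry of $K_j$. It returns the lexicographically first word of $\cL_\ell$ that has these bits in these positions, or the zero word if there is none.

Put $w^0=w$. To define $w^j$ on a line in direction $j$, apply the decoder of that line to the values of $w^{j-1}$ at the positions $K_j$. For a grid point $u$ and fixed $K_1,\dots,K_j$, the bit $w^j(u)$ depends only on the values of $w$ on
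\[
K_1\times\dots\times K_j\times\{u_{j+1}\}\times\dots\times\{u_r\}.
\]
This set has $(\ln\nu)^{O(1)}$ points. Together with a line or a clause, it has at most $d^2$ points, so $\Pr'$ applies to all events below.

We prove by induction that, for uniform $u$,
\begin{equation}\label{decode}
\E_{u,K}\,\Pr'\{w^j(u)\ne w(u)\}\le\delta_j.
\end{equation}
This is trivial for $j=0$. Let $j\ge1$, and let $\ell$ be the line through $u$ in direction $j$. An error requires one of three events.
\begin{enumerate}[label=(\alph*)]
\item The line $\ell$ is unlisted. By \eqref{listed}, this has probability at most $\delta_j/4$.
\item Some input of the decoder differs from $w$. Each input point is uniform in the grid and independent of $K_1,\dots,K_{j-1}$. By induction, this has probability at most $\kappa_j\delta_{j-1}=\delta_j/4$.
\item We have $w|_\ell\in\cL_\ell$, but the decoder errs at $u$ when given the true values. Fix $\ell$ and $w|_\ell$. The probability that some word of $\cL_\ell$ at relative distance more than $\delta_j/4$ from $w|_\ell$ agrees with it on $K_j$ is at most $q^3e^{-\kappa_j\delta_j/4}\le\delta_j/4$. Otherwise the decoder errs on at most a $\delta_j/4$ fraction of $\ell$. The point $u$ is uniform on $\ell$ and independent of $K_j$, so this event has probability at most $\delta_j/2$.
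\end{enumerate}
Adding the three bounds proves \eqref{decode}.

\emph{Step 3: contradiction.} The whole assignment $w^r$ is determined by $K_1,\dots,K_r$ and the values of $w$ on $K_1\times\dots\times K_r$. It therefore has a true probability distribution. In the local distribution on this subgrid and any one clause, $w$ satisfies the clause. So $w^r$ can falsify the clause only by differing from $w$ on one of its variables. By \eqref{decode}, the expected number of clauses falsified by $w^r$ is at most $5d^r\delta_r\le\theta\nu$. The formula has $5\nu/3$ clauses, so some assignment falsifies less than a $\theta$ fraction of them. This is a contradiction.
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
Fix a rational $\varepsilon\in(0,1)$ and a number $\gamma\in(0,1/3)$. Suppose that a randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible solution of \eqref{ccp} of cost at most $k^{1/3-\gamma}v^*$ whenever Assumption~\ref{ass} holds and $\X$ is a cone. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$.

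It suffices that the algorithm work on instances with $J=1$, unit demands, equiprobable scenarios, $N\varepsilon\notin\mathbb Z$ and $\ln R\le k^\gamma$.
\end{theorem}

\begin{proof}
Use the construction above with $C\ge1/\gamma$. Pad the words of $\{0,1\}^{Q_a}$ with zeros to length $d^2$. For each $(a,\tau,\sigma)\in[q]^3$, create a \emph{main scenario}
\[
z_{a\tau\sigma}(x):=\sum_{\omega\in\{0,1\}^{Q_a}\colon\psi(\omega,\tau)=\sigma}x_{Q_a,\omega}\ \ge\ 1.
\]
Let $N$ be the least integer with $N\varepsilon\ge q^3-q^2$ and $N\varepsilon\notin\mathbb Z$. Then $N\ge q^3$ for large $\nu$. Add $N-q^3$ scenarios that require $x_\emptyset\ge1$, and make all scenarios equiprobable. We have $k\in\{q^3-q^2,\,q^3-q^2+1\}$, and Assumption~\ref{ass} holds. The instance is built in time $2^{O(d^2\ln\nu)}\le2^{O(\nu^{3/r})}$. In particular $\ln R\le k^\gamma$, since $k^\gamma\ge\nu^3/2$.

If $\varphi$ is satisfiable, the restrictions of a satisfying assignment define a point of $\X$ of cost $1$. It satisfies all added scenarios, and one main scenario for each pair $(a,\tau)$. Hence $v^*\le1$.

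Suppose that $\varphi$ is far from satisfiable and that the conclusions of Lemma~\ref{lem:random} hold. Every feasible point satisfies a set $B$ of $q^2-1$ main scenarios. It therefore has a positive cost $\lambda$, and we write it as $\lambda x$ with $x_\emptyset=1$. Let $B_a=\{(\tau,\sigma)\colon(a,\tau,\sigma)\in B\}$, and let $\cL_a$ consist of the words on $Q_a$ that are heavy for $B_a$. A word $\omega$ has $(\tau,\psi(\omega,\tau))\in B_a$ for at most $q$ values of $\tau$. If it is not heavy, there are at most $\nu(1+|B_a|/q)$ such values. By Lemma~\ref{lem:lists},
\begin{align*}
\frac{q^2-1}\lambda\le\sum_{(a,\tau,\sigma)\in B}z_{a\tau\sigma}(x)&\le\sum_{a\in[q]}\Big(q\,\Pr_x\{w|_{Q_a}\in\cL_a\}+\nu\big(1+|B_a|/q\big)\Big)\\
&\le q\nu^2+2q\nu\le2q\nu^2.
\end{align*}
Thus $\lambda\ge q/(4\nu^2)>q/\nu^3\ge q^{1-3\gamma}\ge k^{1/3-\gamma}$.

To distinguish the two cases, run the algorithm up to its time bound. Accept if it returns a feasible point of cost less than $q/(4\nu^2)$. This solves the problem of Lemma~\ref{lem:pcp} with bounded error in time $2^{O(\nu^{3/r})}$. Since $r$ can be any constant, the theorem follows.
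\end{proof}

The same proof, with budget $v=1$, rules out finding $k^{1/3-\gamma}$-solutions. Since $\ln R\le k^\gamma$ on the hard instances and $\gamma$ is arbitrary, Theorems~\ref{thm:main} and~\ref{thm:hard} have matching exponents. Note that the size of these instances is superpolynomial in $k$. Theorem~\ref{thm:hard} does not exclude a smaller exponent when $R$ is bounded by a fixed polynomial in $k$.

We can now quantify the NP-hardness result of \cite{JC}.

\begin{corollary}\label{cor:scale}
Under Assumption~\ref{ass} and the conditions of Proposition~\ref{prop:scale}, one can compute in expected polynomial time scaling factors $\hat{\bm\alpha}\ge\one$ with
\[
v^{\CVaR}(\hat{\bm\alpha})\le O\big((k\ln R)^{1/3}\ln k\big)\cdot\inf_{\bm\alpha\ge\one}v^{\CVaR}(\bm\alpha).
\]
Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$, no randomized polynomial-time scaling rule has ratio $k^{1/3-\gamma}$ on this class for any fixed $\gamma\in(0,1/3)$.
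\end{corollary}

\begin{proof}
The infimum equals $v^*$. The upper bound follows from Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:scale} with $\lambda=2$. The instances of Theorem~\ref{thm:hard} satisfy the conditions of Proposition~\ref{prop:scale}. On them, solving \eqref{cvar} turns a scaling rule into an approximation algorithm with the same ratio.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{ass}, the best approximation exponent for a chance constraint is $1/2$ when the polyhedron is given by oracles. When it is given by inequalities, the exponent drops to $1/3$, which is optimal unless NP has randomized subexponential algorithms. These are worst-case results. We have not optimized the constants or tested the algorithm numerically.

Two questions remain open. The first is whether Theorem~\ref{thm:hard} holds under $\mathrm P\ne\mathrm{NP}$, with instances of size polynomial in $k$. The second concerns semidefinite formulations. Their exponent lies between $1/3$ and $1/2$, under the same complexity assumption and provided that linear optimization over them is tractable. Our proof does not extend directly, because Step~2 of Algorithm~\ref{alg:lift} would have to search over infinitely many conditional points.

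\begin{thebibliography}{99}
\small
\bibitem{ALSX} S.~Ahmed, J.~Luedtke, Y.~Song, and W.~Xie. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. \emph{Mathematical Programming}, 162, 2017.
\bibitem{AX} S.~Ahmed and W.~Xie. Relaxations and approximations of chance constraints under finite distributions. \emph{Mathematical Programming}, 170, 2018.
\bibitem{Bal} E.~Balas. Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89, 1998.
\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CDM} E.~Chlamt\'a\v c, M.~Dinitz, and Y.~Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In \emph{SODA}, 2017.
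\bibitem{CMV} E.~Chlamt\'a\v c, Y.~Makarychev, and A.~Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. In \emph{APPROX}, 2023. arXiv:2302.00213.
\bibitem{EFG} O.~El~Housni, A.~Foussoul, and V.~Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. In \emph{IPCO}, 2022.
\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.
\bibitem{JC} N.~Jiang and R.~Chen. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.
\bibitem{JX} N.~Jiang and W.~Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. \emph{Operations Research}, 70, 2022.
\bibitem{Khot} S.~Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM Journal on Computing}, 36, 2006.
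\bibitem{LS} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM Journal on Optimization}, 1, 1991.
\bibitem{LAN} J.~Luedtke, S.~Ahmed, and G.~L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. \emph{Mathematical Programming}, 122, 2010.
\bibitem{NRT} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86, 1999.
\bibitem{NS} A.~Nemirovski and A.~Shapiro. Convex approximations of chance constrained programs. \emph{SIAM Journal on Optimization}, 17, 2006.
\bibitem{SA} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.
\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40, 2011.
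\bibitem{XA} W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Operations Research}, 68, 2020.
\bibitem{Zuc} D.~Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM Journal on Computing}, 25, 1996.
\end{thebibliography}

\end{document}
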